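# On the Common Information of Many Weak Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For weakly dependent variables on fixed alphabets, a restricted form of Wyner's common information is known to equal, to first order, the nuclear norm $\nu$ of the canonical dependence matrix. We ask what happens to the unrestricted common information when a fixed nuclear norm is spread over a growing number $k$ of modes. For random features on alphabets of size $K$, we show that the limit takes three values, with transitions at $\log K\asymp k^{1/3}$ and $\log K\asymp k^{1/2}$. The values are $0$, $\nu$, and
$$\Phi(\nu)=\frac{\nu^2}{4}+\frac{\nu}{4}\sqrt{\nu^2+4}+\operatorname{arsinh}\frac{\nu}{2}.$$
The last is the largest possible limit for weakly dependent sources whose modes are evenly spread over the alphabets. For arbitrary sources with $P_{X,Y}\ge\delta P_XP_Y$, $\delta\le1/2$, we show that the largest common information is $\nu+\nu^2/\delta$, up to absolute constants.

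## I. Introduction

When two variables range over large alphabets, their dependence may be distributed over many features, each of which explains very little. Their mutual information is then small. A latent variable that makes them conditionally independent may nevertheless have to carry a substantial amount of information. The least such amount is Wyner's common information $C(X,Y)$ [2].

Huang, Makur, Wornell, and Zheng [1, Sec. V-F] connect this quantity to the singular values $\sigma_i$ in the modal decomposition of $P_{X,Y}$. On fixed alphabets, with the latent variable restricted to local perturbations, the optimum is $\nu=\sum_i\sigma_i$ to first order as $\nu\to0$. In high dimension, however, dependence can be uniformly weak while $\nu$ stays fixed. It is natural to ask whether the nuclear norm still gives the common information there.

We answer this question for sources with $k$ comparable modes and random features on alphabets of size $K$. As $k\to\infty$,
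$$
C(X,Y)\to\begin{cases}0,&\log k\ll\log K\ll k^{1/3},\\ \nu,&k^{1/3}\ll\log K\ll k^{1/2},\\ \Phi(\nu),&k^{1/2}\ll\log K\ll k.\end{cases}\tag{1}
$$
Sources with identical singular values thus have different limits, and the nuclear norm is correct only in the middle range.

The paper is organized as follows.

*Section II:* We fix notation and review earlier work.

*Section III:* We construct latent variables that give the three upper bounds in (1). The constructions do not require random features.

*Section IV:* We prove a sharp inequality for Gaussian noise correlation in which $\Phi$ arises, and a lemma that transfers such inequalities to finite alphabets.

*Section V:* We establish (1) and show that $\Phi(\nu)$ is extremal.

*Section VI:* We drop the weak dependence assumption and determine the worst case up to constants.

Section VII notes two remaining questions. Proofs are in the appendices.

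## II. The Modal Decomposition and Common Information

Let $X$ and $Y$ have positive marginals on finite alphabets $\mathcal X$ and $\mathcal Y$, and let $K=\min\{|\mathcal X|,|\mathcal Y|\}$. Logarithms are natural, and $\gamma$ denotes standard Gaussian measure in the dimension implied by context.

The modal decomposition [1, Sec. II] is
$$
L(x,y)\triangleq\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}=1+\Delta(x,y),\qquad \Delta(x,y)=\sum_{i=1}^k\sigma_if_i(x)g_i(y).\tag{2}
$$
The features $f_i$ are orthonormal with zero mean under $P_X$, as are the $g_i$ under $P_Y$. The numbers $\sigma_1\ge\dots\ge\sigma_k>0$ are the nonzero singular values of the canonical dependence matrix.

With $a(x)=(\sqrt{\sigma_i}f_i(x))_i$ and $b(y)=(\sqrt{\sigma_i}g_i(y))_i$, we have $\Delta=\langle a,b\rangle$. The nuclear norm is
$$\nu=\sum_i\sigma_i=\mathbb E\|a(X)\|^2=\mathbb E\|b(Y)\|^2.$$
We also use
$$\eta\triangleq\max_{x,y}|\Delta(x,y)|,\qquad \bar\nu\triangleq\max_{x,y}\max\{\|a(x)\|^2,\|b(y)\|^2\}.$$
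Small $\eta$ means uniformly weak dependence, and $I(X;Y)\le\sum_i\sigma_i^2\le\eta^2$. We always have $\bar\nu\ge\nu$, with equality when the modes are evenly spread over the symbols.

Wyner's common information is
$$C(X,Y)=\min_{W:\,X\leftrightarrow W\leftrightarrow Y}I(W;X,Y).$$
By Carathéodory's theorem, $W$ may range over any measurable space, and a finite $W$ attains the minimum. Every admissible $W$ satisfies
$$I(W;X,Y)=I(W;X)+I(W;Y)-I(X;Y).\tag{3}$$

The local formula of [1], developed further in [3], bounds $C(X,Y)$ from above on fixed alphabets. For jointly Gaussian vectors with canonical correlations $\sigma_i$, the common information is $\frac12\sum_i\log\frac{1+\sigma_i}{1-\sigma_i}$ [4]. This tends to $\nu$ whenever $\sigma_1\to0$ with $\nu$ fixed, so both results suggest the answer $\nu$. Our lower bounds use test functions, as in the dual approach of Witsenhausen [5] and of Braun, Jain, Lee, and Pokutta [6]. See [7] for a survey.

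The function in (1) has the variational form
$$\Phi(\theta)=\min_{s>0}\left[\frac{(\theta+s)^2-1}{2}-\log s\right],\qquad\theta\ge0.\tag{4}$$
Indeed, the minimizer solves $\theta+s=1/s$. So (4) vanishes at $0$ and has derivative $(\theta+\sqrt{\theta^2+4})/2$, and integration gives the formula in the abstract. In particular, $\Phi$ is convex and
$$\Phi(\theta)\ge\max\{\theta,\theta^2/2\}.\tag{5}$$
Moreover, $\Phi(\theta)=\theta+\theta^2/4+O(\theta^3)$ as $\theta\to0$, while $\Phi(\theta)\sim\theta^2/2$ as $\theta\to\infty$.

## III. Constructing Latent Variables

Conditional independence must hold exactly, so an approximation of $L$ is not enough. We use the following device to assemble exact representations. A *kernel* is a nonnegative function on $\mathcal X\times\mathcal Y$.

**Definition 1 (Price).** A function $c\ge0$ is a *price* for a kernel $R$ if there are a probability measure $q$ and probability densities $p(\cdot|x,y)$ with respect to $q$ such that:

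1. for each $w$, the kernel $R(x,y)p(w|x,y)$ is a function of $x$ times a function of $y$;
2. $\int p(w|x,y)\log p(w|x,y)\,dq(w)\le c(x,y)$ wherever $R(x,y)>0$.

**Lemma 2.** *Prices obey the following rules.*

(a) *If $L$ has price $c$, then $C(X,Y)\le\mathbb E[c(X,Y)]$.*

(b) *Constants have price $0$, and every kernel has price $\log K$. Multiplying a kernel by $u(x)v(y)\ge0$ preserves its prices.*

(c) *If $R_1,R_2$ have prices $c_1,c_2$, then $R_1R_2$ has price $c_1+c_2$.*

(d) *If $p(\cdot|x,y)$ are probability densities with respect to $q$, and each kernel $R\,p(z|\cdot,\cdot)$ has price $c_z$, then $R$ has price $\int p\,(\log p+c_z)\,dq(z)$.*

(e) *If $R=R_1+R_2$ and $R_2\le\epsilon R$ with $0<\epsilon\le1/2$, then $R$ has price $c_1+\epsilon c_2+2\epsilon$.*

(f) *The kernel $\exp\langle\alpha(x),\beta(y)\rangle$ has price $\frac12\|\alpha(x)+\beta(y)\|^2$.*

(g) *On a rectangle where $\|a\|\le A$ and $\|b\|\le B$, the kernel $\exp(\theta\Delta-\lambda\Delta^2)$, with $\lambda\ge0$, has price $2|\theta|AB+\lambda A^2B^2$.*

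The proof is in Appendix I-A. Rule (f) is the classical Hubbard–Stratonovich transformation. Eldan [8] studies the entropy cost of related Gaussian decompositions.

These rules yield three bounds, which we prove in Appendix I-B.

**Proposition 3.** *Every source with $\eta\le1/4$ satisfies*
$$C(X,Y)\le2\eta(\log K+2),\tag{6}$$
$$C(X,Y)\le\nu+\eta^2(\log K+3).\tag{7}$$
*Moreover, for each $\nu_0>0$ there is a constant $c=c(\nu_0)$ such that every source with $\bar\nu\le\nu_0$ and $\eta\le1/c$ satisfies*
$$C(X,Y)\le\Phi(\nu_0)+c\eta.\tag{8}$$

For (6) and (7), we approximate $L$ by $1$ and by $e^\Delta$, respectively, and repair the error by occasionally revealing $X$. An error of order $\eta^j$ then costs about $\eta^j\log K$. For random features $\eta=O(\sqrt{(\log K)/k})$, so this argument suggests a transition at $\log K\asymp k^{j/(j+2)}$ for every $j$.

The bound (8) shows that only the first two occur, because cubic errors can be repaired at a vanishing cost that does not depend on $K$. That step is in the spirit of Bernoulli factories [9], and its cost is controlled by a Fourier moment of the kind used by Barron [10].

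## IV. Entropy and Gaussian Noise Correlation

Let $u,v$ be bounded probability densities with respect to $\gamma$ on $\mathbb R^k$, and write $D(u)=\mathbb E_\gamma[u\log u]$. Define
$$F(\rho)\triangleq\mathbb E[u(U)v(V)],$$
where $U,V$ are jointly Gaussian standard vectors with cross-covariance $\rho\mathbf I$. By Mehler's expansion, $F$ is a power series with $F(0)=1$, and the absolute values of its coefficients sum to at most $\|u\|_2\|v\|_2$.

Our first inequality limits the slope of $F$ in terms of its curvature and the entropies of $u$ and $v$.

**Lemma 4.** *In every dimension,*
$$D(u)+D(v)+\tfrac12F''(0)\ge\Phi(|F'(0)|).$$

Equality holds when both densities change one coordinate to $\mathsf N(\sqrt\theta,s)$, where $s$ is the minimizer in (4). We also need a version for nonzero correlation.

**Lemma 5.** *If $\|u\|_\infty\|v\|_\infty\le e^\kappa$ and $0<\rho<1$, then*
$$\sqrt{F(\rho)F(-\rho)}\ge\exp\left\{-\kappa\left(\cosh\frac{\sqrt2\,\rho}{1-\rho}-1\right)\right\}.$$

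The idea of testing at both $\rho$ and $-\rho$ is due to Chakrabarti and Regev [11, Thm. 3.5]. They bound the arithmetic mean of the two values for $\rho=O(k^{-1/2})$. Lemma 5 bounds the geometric mean, and its exponent $\kappa\rho^2(1+O(\rho))$ has the constant that (1) requires. Related dimension-free bounds for communication protocols appear in [12].

To pass to finite alphabets, we use a sampling argument similar in purpose to those for dense constraint satisfaction problems [13]. Fix $T\in L^2(\gamma\otimes\gamma)$, $\lambda\in[0,2]$, and $H_1,H_2\in[2,H]$. For probability measures $P,P'$ on $\mathbb R^k$, let
$$
\mathcal V(P,P')\triangleq\inf_{u,v}\Big\{\mathbb E_{P\otimes P'}[uvT]+\lambda\mathbb E_P[u\log u]+\lambda\mathbb E_{P'}[v\log v]\Big\}.
$$
Here $u\le H_1$ and $v\le H_2$ range over probability densities with respect to $P$ and $P'$.

**Lemma 6.** *Let $P_K,P'_K$ be the empirical measures of two independent samples of size $K$ from $\gamma$. Then*
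$$\mathbb E\big[\big(\mathcal V(\gamma,\gamma)-\mathcal V(P_K,P'_K)\big)_+\big]\le40H^3(1+\|T\|_2)/\sqrt K.$$

The three lemmas are proved in Appendix II.

## V. Sources with Random Features

We now prescribe the singular values and draw the features from the rotation-invariant ensemble.

**Definition 7 (Random Feature Source).** Fix $\nu>0$. For each $k$, let $\sigma_1\ge\dots\ge\sigma_k>0$ sum to $\nu$, with $\sigma_1=O(1/k)$. Let $P_X$ and $P_Y$ be uniform on $K=K(k)$ symbols. Draw $(f_i)$ and $(g_i)$ independently and uniformly from the orthonormal $k$-frames of zero-mean functions, and define $P_{X,Y}$ by (2).

Our main result, proved in Appendix III, is the following. We write $A\ll B$ for $A/B\to0$.

**Proposition 8.** *Suppose $\log k\ll\log K\ll k$. With probability tending to one, the random feature source is a valid distribution with $\eta=O(\sqrt{(\log K)/k})$ and $\bar\nu=\nu+o(1)$. Moreover, (1) holds in probability.*

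The mutual information is $O(1/k)$ in all three regimes. In the third, the common information exceeds that of a Gaussian source with the same canonical correlations by a factor that is unbounded in $\nu$.

Applying Proposition 8 with a nuclear norm slightly below $\nu_0$, and combining it with (8), gives an exact local law that is uniform over alphabets.

**Corollary 9.** *For every $\nu_0>0$,*
$$\lim_{\epsilon\to0}\ \sup\{C(X,Y):\bar\nu\le\nu_0,\ \eta\le\epsilon\}=\Phi(\nu_0),$$
*where the supremum is over all finite sources.*

## VI. Beyond Weak Dependence

Finally, we remove the constraints on $\eta$ and $\bar\nu$. The features may be arbitrarily uneven, and $L$ may be arbitrarily large. Let $C^*(\nu,\delta)$ be the supremum of $C(X,Y)$ over all finite sources with nuclear norm at most $\nu$ and $L\ge\delta$.

**Proposition 10.** *For all $\nu>0$ and $0<\delta\le1/2$,*
$$\frac1{17}\left(\nu+\frac{\nu^2}\delta\right)\le C^*(\nu,\delta)\le300\left(\nu+\frac{\nu^2}\delta\right).$$

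The proof is in Appendix IV. Thus a bound of order $\nu$ holds on all alphabets precisely when $\nu=O(\delta)$. Without a lower bound on $L$, a source can have arbitrarily small nuclear norm and arbitrarily large common information.

## VII. Concluding Remarks

In high dimension, the singular values of a weakly dependent source do not determine its common information, even when the features are generic. Two questions remain open. The first is the limit inside the critical windows $\log K\asymp k^{1/3}$ and $\log K\asymp k^{1/2}$. The second is the exact analogue of Corollary 9 when the constraint is placed on $\nu$ instead of $\bar\nu$. Our results determine that analogue only up to a constant factor.

## Appendix I. Appendices for Section III

### A. Proof of Lemma 2

(a) Draw $W$ from $p(\cdot|X,Y)$. The first condition of Definition 1 gives $X\leftrightarrow W\leftrightarrow Y$. Also $I(W;X,Y)\le\mathbb E\,D(P_{W|X,Y}\|q)\le\mathbb E[c(X,Y)]$.

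(b) For constants, take $W$ constant. For the price $\log K$, let $W$ be the variable with the smaller alphabet, with $q$ uniform. The last claim is immediate.

(c) Use the two channels independently.

(d) Draw $z$, then use the channel associated with $c_z$, and apply the chain rule for divergence.

(e) Apply (d) with $q=(1-\epsilon,\epsilon)$, choosing $z\in\{1,2\}$ with probability $R_z/R$. The divergence is at most $-\log(1-\epsilon)\le2\epsilon$.

(f) The finitely many vectors involved span a finite-dimensional space. On it, take $q=\gamma$ and
$$p(w|x,y)=\exp\big(\langle w,\alpha+\beta\rangle-\tfrac12\|\alpha+\beta\|^2\big).$$
The cross term in the exponent cancels $\langle\alpha,\beta\rangle$, and the divergence is $\frac12\|\alpha+\beta\|^2$.

(g) For the linear term, apply (f) to $\sqrt{|\theta|B/A}\,a$ and $\operatorname{sgn}(\theta)\sqrt{|\theta|A/B}\,b$. For the quadratic term, apply it to $\sqrt\lambda(B/A)\,a^{\otimes2}$ and $-\sqrt\lambda(A/B)\,b^{\otimes2}$, whose inner product is nonpositive. Then use (c). ∎

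### B. Proof of Proposition 3

We may assume $\eta>0$. For (6), apply Lemma 2(e) with $R_1=1-\eta$, $\epsilon=2\eta$, and $c_2=\log K$.

For (7), take $R_1=(1-\eta^2)e^\Delta$. Since $1-\eta^2\le(1+\Delta)e^{-\Delta}\le1$, we have $0\le L-R_1\le\eta^2L$. By (f), $R_1$ has price $\frac12\|a+b\|^2$, whose mean is $\nu+\sum_i\sigma_i^2\le\nu+\eta^2$. Now apply (e).

For (8), append two coordinates to $a$ and $b$ so that $\|a\|^2=\|b\|^2=\nu_0$ everywhere and $\Delta$ is unchanged. Let $\hat a,\hat b$ be the corresponding unit vectors, and put $t=\langle\hat a,\hat b\rangle$ and $\tau=\eta/\nu_0$. Then $L=1+\nu_0t$ and $|t|\le\tau$. Below, $\tau$ is sufficiently small, and implied constants depend only on $\nu_0$.

*Matching to second order.* Let $s<1$ be the minimizer in (4) at $\nu_0$. Let $\varphi$ be the density of $\mathsf N(\sqrt{\nu_0},s)$ with respect to $\gamma$, which is bounded. Mehler's expansion gives
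$$
R_0(t)\triangleq\int\varphi(\langle w,\hat a\rangle)\varphi(\langle w,\hat b\rangle)\,d\gamma(w)=1+\nu_0t+\beta t^2+O(t^3),
$$
where $\beta=\frac12(\nu_0+s-1)^2$.

Use the integrand divided by $R_0(t)$ as the channel. Because $\varphi$ and $\varphi\log\varphi$ are bounded, both $R_0$ and the divergence of this channel are analytic in $t$ near $0$. At $t=0$ the divergence is $2D(\varphi)=\nu_0+s-1-\log s$.

Hence $R_1(t)\triangleq R_0(t)e^{-\beta t^2}$ equals $1+\nu_0t+O(t^3)$. By (c) and (g), it has price
$$\nu_0+s-1-\log s+\beta+O(\tau)=\Phi(\nu_0)+O(\tau).\tag{9}$$

*The remainder.* Put $r=t/\tau\in[-1,1]$. Then
$$R_2\triangleq L-(1-\tau^2)R_1=\tau^2(1+h(r)),$$
where
$$h(r)=\frac{1+\nu_0\tau r-R_1(\tau r)}{\tau^2}+R_1(\tau r)-1.$$
On $[-2,2]$, the function $h$ and its first four derivatives are $O(\tau)$. In particular, $0<R_2\le2\tau^2L$.

Multiply $h$ by a fixed smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Fourier inversion gives
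$$h(r)=\int\cos(\omega r+\vartheta(\omega))\,d\zeta(\omega),\qquad|r|\le1,$$
where $\zeta$ is a positive measure with density $O(\tau)(1+\omega^2)^{-2}$. Writing $|\zeta|$ for its mass, we obtain the exact identity
$$
1+h(r)=1-\sqrt e\,|\zeta|+\sqrt e\iint\big(1+\cos(z+\vartheta(\omega))\big)e^{z\omega r-\omega^2r^2/2}\,d\gamma(z)\,d\zeta(\omega).\tag{10}
$$
The constant $1-\sqrt e\,|\zeta|$ and the integrand are both nonnegative.

Apply (d) to the mixture (10). Let $q$ put mass $1/2$ on the constant term and mass $1/2$ on $(\zeta/|\zeta|)\otimes\gamma$. The constant term contributes $O(1)$. At $(\omega,z)$, the log-density is at most $O(1)+|z\omega|$, and by (g) the component has price $2|z\omega|/\tau+\omega^2/(2\tau^2)$.

The mean of $|z|$ under $\mathsf N(\omega r,1)$ is at most $1+|\omega|$. Therefore $R_2$ has price
$$O(1)+O(\tau^{-2})\int(1+\omega^2)\,d\zeta(\omega)=O(1/\tau).$$
Combining this with (9) by rule (e), with $\epsilon=2\tau^2$, shows that $L$ has price $\Phi(\nu_0)+O(\tau)$. ∎

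## Appendix II. Appendices for Section IV

### A. Proof of Lemma 4

Let the laws $u\gamma$ and $v\gamma$ have means $m,m'$ and covariances $\Sigma,\Sigma'$, which are positive definite. Put $\Lambda=\Sigma+mm^{\mathsf T}$ and $\Lambda'=\Sigma'+m'm'^{\mathsf T}$. Mehler's expansion gives
$$\theta\triangleq F'(0)=\langle m,m'\rangle,\qquad F''(0)=\operatorname{tr}\big((\Lambda-\mathbf I)(\Lambda'-\mathbf I)\big).$$
The Gaussian maximum entropy property gives $2D(u)\ge\operatorname{tr}\Lambda-k-\log\det\Sigma$, and likewise for $v$. Adding these relations,
$$
2D(u)+2D(v)+F''(0)\ge\theta^2+m^{\mathsf T}\Sigma'm+m'^{\mathsf T}\Sigma m'+\sum_i(\lambda_i-1-\log\lambda_i),\tag{11}
$$
where the $\lambda_i>0$ are the eigenvalues of $\Sigma\Sigma'$.

Let $s^2=\min_i\lambda_i$. The spectral norm of $\Sigma'^{-1/2}\Sigma^{-1/2}$ is $1/s$, so
$$2s|\theta|\le2\|\Sigma'^{1/2}m\|\,\|\Sigma^{1/2}m'\|\le m^{\mathsf T}\Sigma'm+m'^{\mathsf T}\Sigma m'.$$
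Each summand in (11) is nonnegative. Keeping only that of the smallest eigenvalue, the right side of (11) is at least $(|\theta|+s)^2-1-2\log s$. By (4), this is at least $2\Phi(|\theta|)$. ∎

### B. Proof of Lemma 5

Fix $r\in[0,\rho]$, and write
$$U=\sqrt r\,Z+\sqrt{1-r}\,U',\qquad V=\sqrt r\,Z+\sqrt{1-r}\,V',$$
with $Z,U',V'$ independent standard vectors. Let $Q$ be their law tilted by $u(U)v(V)/F(r)$. Under $Q$, given $Z$, the vectors $U'$ and $V'$ are independent with bounded densities $u_Z,v_Z$. Let $F_Z$ be the noise correlation function of these densities.

Giving $U'$ and $V'$ correlation $h$ gives $U$ and $V$ correlation $r+(1-r)h$. Hence
$$F(r+(1-r)h)=F(r)\,\mathbb E_Q[F_Z(h)].$$
Since $u,v$ are bounded, the power series in $h$ may be differentiated under the expectation. We find
$$
\begin{aligned}
(1-r)^2(\log F)''(r)&=\mathbb E_Q[F_Z''(0)]-(\mathbb E_Q[F_Z'(0)])^2\\
&\ge\mathbb E_Q[F_Z''(0)-F_Z'(0)^2]\\
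&\ge-2\,\mathbb E_Q[D(u_Z)+D(v_Z)]\\
&\ge-2(\kappa-\log F(r)).
\end{aligned}
$$
The second inequality follows from Lemma 4 and (5). The third follows from the chain rule and $D(Q\|\gamma)\le\kappa-\log F(r)$. Replacing $v(y)$ by $v(-y)$ gives the same bound at $-r$.

Let $\omega=\sqrt2/(1-\rho)$ and $G(r)=\kappa-\frac12\log(F(r)F(-r))$. Then $G(0)=\kappa$, $G'(0)=0$, and $G''\le\omega^2G$ on $[0,\rho]$. Therefore
$$G(\rho)-\kappa\cosh(\omega\rho)=\int_0^\rho\frac{\sinh(\omega(\rho-r))}{\omega}\,(G''-\omega^2G)(r)\,dr\le0,$$
which is the claim. ∎

### C. Proof of Lemma 6

We replace one measure at a time. Fix $P'$, and let $\Theta=\|T\|_{L^2(\gamma\otimes P')}$. For admissible $v$, put $g_v(x)=\int T(x,y)v(y)\,dP'(y)$ and
$$J_v(m)=\inf\{\mathbb E_\gamma[ug_v+\lambda u\log u]:0\le u\le H_1,\ \mathbb E_\gamma u=m\}.$$
This function is convex on $[0,H_1]\supseteq[0,2]$, and $|J_v|\le2H^2(1+\Theta)$. It therefore has a subgradient $z_v$ at $m=1$ with $|z_v|\le z^*\triangleq4H^2(1+\Theta)$.

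The function $\psi(z)=\max_{0\le w\le H_1}(wz-\lambda w\log w)$ is $H$-Lipschitz. Minimizing $J_v(m)-z_vm$ over $m$ amounts to minimizing over $u$ pointwise, which gives
$$J_v(1)=z_v-\mathbb E_\gamma[\psi(z_v-g_v)].$$
On the other hand, every density $u\le H_1$ with respect to $P_K$ satisfies
$$\mathbb E_{P_K}[ug_v+\lambda u\log u]\ge z_v-\mathbb E_{P_K}[\psi(z_v-g_v)].$$
Consequently,
$$\mathcal V(\gamma,P')-\mathcal V(P_K,P')\le\sup_{v,\,|z|\le z^*}\big|(\mathbb E_{P_K}-\mathbb E_\gamma)\psi(z-g_v)\big|.$$

Let $x^1,\dots,x^K$ be the sample, and let $\varepsilon_n$ be independent random signs. Apply symmetrization and the contraction principle [14, Thm. 4.12] to $\psi-\psi(0)$. The expected supremum is then at most
$$
4H\,\mathbb E\sup_{v,z}\Big|\frac1K\sum_n\varepsilon_n\big(z-g_v(x^n)\big)\Big|\le\frac{4H(z^*+H\Theta)}{\sqrt K}\le\frac{20H^3(1+\Theta)}{\sqrt K}.
$$
The first inequality uses the Cauchy–Schwarz inequality and
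$$\Big|\sum_n\varepsilon_ng_v(x^n)\Big|\le H\int\Big|\sum_n\varepsilon_nT(x^n,y)\Big|\,dP'(y).$$

Apply this bound first with $P'=\gamma$. Then apply it with the roles exchanged and $P_K$ fixed, noting that $\mathbb E\|T\|_{L^2(P_K\otimes\gamma)}\le\|T\|_2$. Adding the two bounds proves the lemma. ∎

## Appendix III. Proof of Proposition 8

Write $\ell=\log K$. All estimates below hold on an event whose probability tends to one.

### A. A Gaussian Model and the Upper Bounds

Take $\mathcal X$ and $\mathcal Y$ to be independent samples of size $K$ from $\gamma$ on $\mathbb R^k$. Let $f(x)=S^{-1/2}(x-\bar x)$, where $\bar x$ and $S$ are the mean and covariance of the uniform law on $\mathcal X$. Define $g$ likewise. By rotational invariance of Gaussian matrices, these frames have the law in Definition 7.

We have $\mathbb E\|\bar x\|^2=k/K$ and $\mathbb E\|S+\bar x\bar x^{\mathsf T}-\mathbf I\|_{\mathrm F}^2=k(k+1)/K$. Since $\ell\ll k$, every sample point has squared norm at most $2k$. Since $k=K^{o(1)}$, it follows that $\|f(x)-x\|$ and $\|g(y)-y\|$ are uniformly at most $K^{-2/5}$. Thus
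$$\max_{x,y}|L-L_0|\le K^{-1/3},\qquad L_0(x,y)\triangleq1+\sum_i\sigma_ix_iy_i.\tag{12}$$

Given $x$, the variable $L_0-1$ is centered Gaussian with variance at most $2k\sigma_1^2=O(1/k)$. A union bound gives $\eta=O(\sqrt{\ell/k})$, so $L>0$.

By Bernstein's inequality, $\sum_i\sigma_ix_i^2$ deviates from $\nu$ by any fixed amount with probability $e^{-\Omega(k)}$. Another union bound gives $\bar\nu=\nu+o(1)$.

The bounds (6), (7), and (8) now give the three upper bounds in (1). It remains to prove the lower bounds in the second and third regimes.

### B. Flattening the Latent Variable

Let $W$ be finite and optimal, and put $\Gamma=I(W;X)+I(W;Y)$. By (3), $\Gamma=C(X,Y)+o(1)$, and this is $O(1)$ by the upper bounds. Let $u_W,v_W$ be the conditional densities of $X,Y$ with respect to $P_X,P_Y$.

Fix $M\ge1$, and define
$$N_1=\lceil(\log u_W(X)-M)_+\rceil,\qquad N_2=\lceil(\log v_W(Y)-M)_+\rceil.$$
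Since $\mathbb E(\log u_W(X))_+\le\Gamma+1$, we have $\mathbb EN_1=O(1)$ and $p\triangleq\mathbb P(N_1\ge1)=O(1/M)$. A positive integer variable with mean $m$ has entropy at most $\log(em)$. Hence $H(N_1)\le h_2(p)+p\log(O(1)/p)$, where $h_2$ is binary entropy. The same holds for $N_2$. It follows that
$$\xi\triangleq-\log P(N_1|W)-\log P(N_2|W)\ge0$$
has mean at most $\epsilon_M$, where $\epsilon_M\to0$ as $M\to\infty$, uniformly in $k$.

The variables $X$ and $Y$ remain independent given $W'=(W,N_1,N_2)$. Let $u,v$ be their conditional densities given $W'$, and put
$$d=\mathbb E_{P_X}[u\log u]+\mathbb E_{P_Y}[v\log v].$$
By the chain rule, $\mathbb Ed=\Gamma+\mathbb E\xi$.

If $N_1\ge1$, then $u$ varies by a factor of at most $e$ on its support, so $\log\|u\|_\infty\le\mathbb E_{P_X}[u\log u]+1$. If $N_1=0$, then $\log\|u\|_\infty\le M-\log P(N_1|W)$.

Put $j_1=\lfloor\log\|u\|_\infty\rfloor+1$, define $j_2$ likewise from $v$, and let $\kappa=j_1+j_2$. We have shown that
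$$\kappa\le d+2M+2+\xi,\qquad\mathbb Ed\le\Gamma+\epsilon_M,\qquad\mathbb E\kappa=O(M).\tag{13}$$

### C. The Test Functions

Let $\rho=\varepsilon\sqrt{\ell/k}$ and $\kappa_0=\varepsilon\ell$. Choose $\varepsilon\to0$ slowly enough that $\rho\kappa_0\to\infty$ in the second regime and $\rho^2\kappa_0\to\infty$ in the third.

Let $\mu_\rho$ be the density of a $\rho$-correlated standard Gaussian pair with respect to $\gamma\otimes\gamma$, and put $\alpha=\Phi'(\nu)$. In the second and third regimes, respectively, take
$$
T=\frac{\mu_{-\rho}-1}{\rho}\qquad\text{and}\qquad T=\frac{(1-\alpha\rho)\mu_\rho+(1+\alpha\rho)\mu_{-\rho}-2}{2\rho^2}.
$$

We have $\|\mu_{\pm\rho}\|_2^2=(1-\rho^2)^{-k}=K^{o(1)}$. After normalization, $\mu_{\pm\rho}^2\,\gamma\otimes\gamma$ is a centered Gaussian law with covariance at most $\frac{1+\rho}{1-\rho}\mathbf I$. Under this law, $L_0$ has bounded second moment by Minkowski's inequality. Since $1/\rho\le\ell$ for large $k$, both $\|T\|_2$ and $\|TL_0\|_2$ are $K^{o(1)}$.

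The average of $TL_0$ over $\mathcal X\times\mathcal Y$ has variance at most $2\|TL_0\|_2^2/K$, and the average of $|T|$ is at most $K^{o(1)}$. Also $\mathbb E_{\gamma\otimes\gamma}[\mu_{\pm\rho}L_0]=1\pm\nu\rho$. Set $t=\mathbb E[T(X,Y)|W']$. Using (12), we get
$$
\mathbb Et=\begin{cases}-\nu+o(1)&\text{in the second regime},\\-\alpha\nu+o(1)&\text{in the third regime}.\end{cases}\tag{14}
$$

Now apply Lemma 6 with $H_1=e^{j_1}$ and $H_2=e^{j_2}$, for all positive integers with $j_1+j_2\le\kappa_0$ and all $\lambda\in\{0,1,1/(1-\rho)\}$. Since $H=e^{\kappa_0}=K^{o(1)}$, Markov's inequality and a union bound show that every loss is at most $K^{-1/4}$. Hence, for every value of $W'$ with $\kappa\le\kappa_0$,
$$t+\lambda d\ge\mathcal V(\gamma,\gamma)-K^{-1/4},\tag{15}$$
where $\mathcal V$ uses the bounds $e^{j_1},e^{j_2}$ belonging to that value. Below, $\tilde u,\tilde v$ denote Gaussian densities admissible in $\mathcal V(\gamma,\gamma)$, and $F$ is their noise correlation function.

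### D. The Second Regime

Borell's reverse hypercontractive inequality [15] states that $F(-\rho)\ge\|\tilde u\|_{1-\rho}\|\tilde v\|_{1-\rho}$. By Jensen's inequality, $\log\|\tilde u\|_{1-\rho}\ge-\rho D(\tilde u)/(1-\rho)$. Thus
$$\frac{F(-\rho)-1}{\rho}\ge\frac{\log F(-\rho)}\rho\ge-\frac{D(\tilde u)+D(\tilde v)}{1-\rho}.$$
By (15), $t+d/(1-\rho)\ge-o(1)$ when $\kappa\le\kappa_0$.

On the remaining event $t\ge-1/\rho$, and by (13) this event has probability $O(M/\kappa_0)=o(\rho)$. Averaging and using (13) and (14) gives $\Gamma\ge\nu-\epsilon_M-o(1)$. Let $k\to\infty$ and then $M\to\infty$.

### E. The Third Regime

We distinguish three ranges of $\kappa$.

*Case $\kappa\le M^3$.* The coefficients of $F$ have absolute sum at most $e^{M^3/2}$. So, uniformly for fixed $M$,
$$\mathbb E_{\gamma\otimes\gamma}[\tilde u\tilde vT]=\tfrac12F''(0)-\alpha F'(0)+O(\rho^2).$$
By convexity, $\Phi(\theta)-\alpha\theta\ge\Phi(\nu)-\alpha\nu$ for all $\theta\ge0$. Lemma 4 and (15) with $\lambda=1$ therefore give
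$$t+d\ge\Phi(\nu)-\alpha\nu-o(1).$$
Note that $\Phi(\nu)-\alpha\nu\le0$.

*Case $M^3<\kappa\le\kappa_0$.* The arithmetic–geometric mean inequality and Lemma 5 give
$$
\mathbb E_{\gamma\otimes\gamma}[\tilde u\tilde vT]\ge\frac{\sqrt{1-\alpha^2\rho^2}\sqrt{F(\rho)F(-\rho)}-1}{\rho^2}\ge-\alpha^2-(1+O(\rho))\kappa.
$$
The last step uses $\sqrt{1-x}\,e^{-y}\ge1-x-y$ for $x\in[0,1]$ and $y\ge0$. By (15) with $\lambda=0$, and by (13),
$$t+d\ge-\alpha^2-2M-2-\xi-O(\rho)\kappa-o(1).$$
This case has probability $O(M^{-2})$.

*Case $\kappa>\kappa_0$.* Here $t+d\ge-\rho^{-2}$, and the probability is $O(M/\kappa_0)=o(\rho^2)$.

Averaging over the three cases and using (13) and (14),
$$-\alpha\nu+\Gamma+\epsilon_M\ge\Phi(\nu)-\alpha\nu-O(1/M)-\epsilon_M-o(1).$$
Letting $k\to\infty$ and then $M\to\infty$ completes the proof. ∎

## Appendix IV. Proof of Proposition 10

### A. A Price on Rectangles

We first show that on a rectangle where $\|a\|\le A$ and $\|b\|\le B$, with $h=AB$, the kernel $L$ has price
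$$\frac{2h}\delta+\frac{2h+h^2}{\delta L}.\tag{16}$$

We use the classical representation of the Matérn-$3/2$ function as a Gaussian scale mixture. Let $S$ have density $\phi(s)=(2\pi)^{-1/2}s^{-5/2}e^{-1/(2s)}$ on $(0,\infty)$. Since $s\phi(s)$ is the Lévy density, $\mathbb E[Se^{-Sz^2/2}]=e^{-z}$ for $z\ge0$. Multiplying by $z$ and integrating gives
$$\mathbb E[e^{-Sz^2/2}]=(1+z)e^{-z}.$$

Take $z=L/\delta-1\ge0$. Then $\phi_z(s)=\phi(s)e^{z-sz^2/2}/(1+z)$ is a probability density with mean $\delta/L$. Use it as the channel, with reference law $\phi_{z_0}$, where $z_0=1/\delta-1$. The divergence is
$$
z-z_0-\frac{z^2-z_0^2}{2(1+z)}-\log L=\frac{\Delta^2}{2\delta L}+\frac\Delta L-\log L\le\frac{h^2}{2\delta L}.
$$

For fixed $s$, the kernel $L\phi_z(s)$ is proportional to $\exp(\theta\Delta-s\Delta^2/(2\delta^2))$, where $\theta=(1-sz_0)/\delta$. Since $|\theta|\le1/\delta+s/\delta^2$, rules (g) and (d) of Lemma 2 give (16).

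### B. The Upper Bound

Let $i=i(x)$ be the least nonnegative integer with $A\triangleq2^i\sqrt\nu\ge\|a(x)\|$. Define $j=j(y)$ and $B$ likewise, and put $h=AB$. Then
$$\mathbb EA^2\le5\nu,\qquad\mathbb EB^2\le5\nu,\qquad\mathbb E_{P_XP_Y}[h^2]\le25\nu^2.$$

Always revealing $(i,j)$ would be too costly for small $\nu$. We instead use a random threshold, reminiscent of the buzzer protocol of [16]. Let $\pi$ have density $(1+\lambda)^{-2}$ on $(0,\infty)$. Output $\lambda$ with density
$$(1+2A^2)(1+2B^2)\,\mathbb 1\{2A^2\le\lambda\}\,\mathbb 1\{2B^2\le1/\lambda\}$$
with respect to $\pi$. This density has product form and total mass $(1-4h^2)_+$. With the remaining probability $\epsilon=\min\{1,4h^2\}$, output $(i,j)$.

As the reference law, take $\pi/(1+\nu^2)$ on the thresholds, together with mass $\nu^22^{-i-j-2}/(1+\nu^2)$ on each pair $(i,j)$.

*Output $\lambda$.* The log-density is at most $\nu^2+2A^2+2B^2$. On the corresponding rectangle $|\Delta|\le1/2$, and $\log L=\langle\alpha,\beta\rangle$ with
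$$
\alpha=\bigoplus_{n\ge1}\frac{\lambda^{-(n-1)/2}}{\sqrt n}a^{\otimes n},\qquad\beta=\bigoplus_{n\ge1}\frac{(-1)^{n+1}\lambda^{(n-1)/2}}{\sqrt n}b^{\otimes n}.
$$
Since $\|\alpha\|^2\le2A^2$ and $\|\beta\|^2\le2B^2$, rule (f) gives the price $2A^2+2B^2$.

*Output $(i,j)$.* The density is at most $16(1+\nu^2)8^{i+j}$. Its logarithm is at most $\nu^2+3(i+j+1)\le\nu^2+3h/\nu$. The price on the corresponding rectangle is (16).

We have $\epsilon\le\min\{1,2h\}$ and $L\epsilon\le(1+h)\epsilon\le3h$. Rules (d) and (a) therefore give
$$
C(X,Y)\le\nu^2+4\,\mathbb E[A^2+B^2]+\mathbb E_{P_XP_Y}\left[\frac{9h^2}\nu+\frac{11h^2}\delta\right]\le\nu^2+265\nu+\frac{275\nu^2}\delta.
$$
This is at most $300(\nu+\nu^2/\delta)$.

### C. The Lower Bound

Proposition 8 gives $C^*(\nu,\delta)\ge\nu$. It suffices to show that also $C^*(\nu,\delta)\ge\nu^2/(16\delta)$, since $\max\{x,y/16\}\ge(x+y)/17$.

Let $r=\min\{\nu,1\}/2$, $p=r/(1+r)$, and $\nu_0=\nu/(4\delta p)$. By Proposition 8 and (5), there are sources $(X_0,Y_0)$ with nuclear norm $\nu_0$, ratio $1+\Delta_0\ge1/2$, and common information at least $\nu_0^2/2-o(1)$.

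Form new variables $X=(S,X')$ and $Y=(S',Y')$ with marginals $\mathrm{Bern}(p)\otimes P_{X_0}$ and $\mathrm{Bern}(p)\otimes P_{Y_0}$. Put $\chi(1)=1$ and $\chi(0)=-r$, so that $\chi(S)$ has mean $0$ and variance $r$. Define the joint law by
$$L=1-(1-2\delta)\chi(S)\chi(S')+2\delta SS'\Delta_0(X',Y').$$
When $S=S'=1$, this equals $2\delta(1+\Delta_0)\ge\delta$. Elsewhere it is at least $3/4$. By the triangle inequality, the nuclear norm is at most $r+2\delta p\nu_0\le\nu$.

The event $S=S'=1$ is a rectangle of probability $2\delta p^2$, on which $(X',Y')$ has the law of $(X_0,Y_0)$. Conditioning on a rectangle preserves $X\leftrightarrow W\leftrightarrow Y$. Hence every admissible $W$ satisfies
$$I(W;X,Y)\ge I(W;X,Y\,|\,S,S')\ge2\delta p^2\,C(X_0,Y_0)\ge\frac{\nu^2}{16\delta}-o(1).\qquad∎$$

## References

[1] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," arXiv:1911.09105, 2019.

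[2] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[3] S.-L. Huang, X. Xu, L. Zheng, and G. W. Wornell, "A local characterization for Wyner common information," in *Proc. ISIT*, 2020.

[4] S. Satpathy and P. Cuff, "Gaussian secure source coding and Wyner's common information," in *Proc. ISIT*, 2015.

[5] H. S. Witsenhausen, "Values and bounds for the common information of two discrete random variables," *SIAM J. Appl. Math.*, 1976.

[6] G. Braun, R. Jain, T. Lee, and S. Pokutta, "Information-theoretic approximations of the nonnegative rank," *Comput. Complexity*, 2017.

[7] L. Yu and V. Y. F. Tan, "Common information, noise stability, and their extensions," arXiv:2211.01788, 2022.

[8] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," arXiv:1811.11530, 2018.

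[9] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, 2005.

[10] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, 1993.

[11] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, 2012; arXiv:1009.3460.

[12] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[13] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, "Random sampling and approximation of MAX-CSPs," *J. Comput. Syst. Sci.*, 2003.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[15] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[16] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, "From information to exact communication," in *Proc. STOC*, 2013.
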